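# Game of Coding for Convex Training: Order-Optimal Work Against a Rational Adversarial Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** The game of coding restrains an adversarial majority by paying nodes only when their results are accepted. Its motivating application is model training, where the adversary can plan across the whole run and where computing every gradient at every node is expensive. We determine, up to constant factors, how many gradient evaluations are needed to train a convex Lipschitz model when payment is settled at the end of the run.

A fraction $\gamma$ of the nodes is honest, with bounded, unbiased, sub-Gaussian noise spread over $r$ dimensions. The adversary maximizes $\log(\rho+\text{loss})+\lambda\log\Pr(\text{accept})$, where $\rho$ measures its reward and $\lambda\in(0,1]$ is fixed. Normalize the bounds on the gradient, the noise and the domain to one. For $\varepsilon\le1/16$, $4\varepsilon\le\rho\le1$ and $\gamma\ge e^{-1/\sqrt\varepsilon}$, the least expected number of evaluations that gives equilibrium loss at most $\varepsilon$ and acceptance probability at least $1-\varepsilon/\rho$ is

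$$\Theta\left(\frac1{\varepsilon^2}+\frac1{\gamma\rho}\Big(1+\frac1{\varepsilon\sqrt r}\Big)\right).$$

The lower bound covers all adaptive protocols. Honesty and reward thus matter only through their product, and training costs the same order as in an honest network exactly when $\gamma\rho\gtrsim\varepsilon^2+\varepsilon/\sqrt r$.

## I. Introduction

Suppose that a data collector (DC) wants to minimize a function of $N$ parameters and must obtain every gradient from $M$ external nodes. Some nodes are honest and return the gradient up to a random error. The others belong to one adversary, and the DC cannot tell the two groups apart. Robust aggregation [5] and coded gradient computation [6] protect the DC while the honest nodes form a majority. A permissionless network for decentralized machine learning cannot promise this.

The game of coding [2], [3] replaces the majority assumption with an incentive. Nodes are paid only if the DC accepts, so a rational adversary weighs the damage it can cause against the payment it may lose. Akbari Nodehi, Moradi, Mohajer and Maddah-Ali [1] brought this framework to vector-valued results. They found the equilibrium for two nodes when the DC averages reports that lie within a threshold of each other. They also named two goals: schemes more efficient than repetition, and a framework for distributed training.

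Applying the threshold rule at every training step meets two obstacles. First, it multiplies the work by the number of nodes. Second, it limits the size of each error but not its direction. An adversary that always pushes the same way can pass every check while driving the model to the worst point of the domain (Example 1). The VISTA algorithm [4] proves convergence for a myopic adversary, assuming that accepted gradients are conditionally unbiased, and leaves non-myopic adversaries open.

Two other lines of work address the verification of training.

- **Proof of learning.** A verifier replays parts of a training run [7]. The tolerance allowed for numerical noise can be exploited [8]. Zhao et al. [9] use reproducible replays and show that a few of them deter a prover who wants to save computation. OVIG [10] allows for numerical drift and combines sampled replays with deposits.
- **Interactive proofs for learning.** Checking a model can require far fewer samples than learning it [11]–[13]. There the verifier has its own trusted access to the data.

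In our setting there is no trusted source of gradients, no reply can be reproduced exactly, and the adversary profits from damaging the model. We ask for the least total work of any protocol under these conditions.

### A. Contributions of This Paper

We treat the whole training run as one Stackelberg game, with a single acceptance decision at its end. The adversary knows the objective, sees the entire history, and may introduce any bias. For convex Lipschitz objectives and the noise model of Section II, we prove the following.

1. A protocol whose work is that of stochastic gradient descent, up to a constant factor, plus a term proportional to $1/(\gamma\rho)$. When the noise is spread over enough dimensions, this term does not depend on the target accuracy. We require that $\gamma$ is not exponentially small.
2. A converse for all protocols. It matches the upper bound when the dimension is large, and in every dimension when the noise bound equals the gradient bound.

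We also extend the protocol, without a converse, to stationary points of nonconvex objectives.

Several ingredients are borrowed. Certifying optimality by averaged subgradients follows [14], and the two averages that we audit also appear in [5]. Spot-checking a sum appears in [15], and trading the frequency of checks against the stake appears in [16]. The test based on cross inner products, and its square-root dependence on the dimension, come from high-dimensional testing [17]–[19]. Our rule for retesting a node adapts [20], and our nested lists resemble multilevel Monte Carlo [21]. The lower bounds for honest networks are classical [22]–[24], and the nonconvex training loop is that of [25]. To our knowledge, the new parts are the trade-off itself, its converse, and an audit of noisy claims that attains it with no logarithmic loss.

### B. Organization of The Paper

Section II defines the game, and Section III states the results. Sections IV–VII contain the proofs. Section VIII gives examples, and Section IX concludes. Three auxiliary lemmas are proved in the appendices.

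### C. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal B_N(D)$ for the closed ball of radius $D$ around the origin of $\mathbb R^N$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## II. Problem Formulation

The honest set $\mathcal H$ is a uniformly random set of $\gamma M\ge1$ nodes, fixed before the run. The adversary knows $\mathcal H$ and controls all other nodes. Our upper bounds also hold for every fixed $\mathcal H$ with at least $\gamma M$ nodes.

An *instance* consists of a convex function $f$ on $\mathcal B_N(D)$, a subgradient $U(x)$ with $\|U(x)\|\le G$ at each point, and a noise law for each node and point. A *query* names a node and a point $x$. An honest node replies $Y=U(x)+\nu$. The noise $\nu$ is drawn afresh and satisfies

$$\|\nu\|\le\Delta,\qquad \mathbb E\,e^{\langle v,\nu\rangle}\le\exp\Big(\frac{\Delta^2\|v\|^2}{2r}\Big)\quad\text{for all }v\in\mathbb R^N.\tag{1}$$

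Here $0<\Delta\le G$ and $r\in\{1,\dots,N\}$. Every zero-mean noise bounded by $\Delta$ satisfies (1) with $r=1$. The uniform noise on $\mathcal B_N(\Delta)$ used in [1] satisfies it with $r=N$. By (1), the noise has mean zero, and its covariance has operator norm at most $\Delta^2/r$ and Frobenius norm at most $\Delta^2/\sqrt r$.

The DC knows the numerical parameters but not the instance. It commits to a public *protocol* $\Pi$, which makes queries adaptively and then either rejects or accepts with an output $\hat x\in\mathcal B_N(D)$. Its coins are public but cannot be predicted before they are tossed.

A *strategy* $g$ of the adversary chooses replies using the instance and the whole history. The *honest strategy* $g_0$ replies as honest nodes would. Let $\mathcal A$ be the event of acceptance, let $L=f(\hat x)-\min f$, and define

$$\mathsf{PA}(g)=\Pr(\mathcal A),\qquad \mathsf{EL}(g)=\mathbb E[L\mid\mathcal A].$$

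The *work* $W(\Pi)$ is the supremum, over instances and strategies, of the expected number of queries. The DC's own vector arithmetic is not counted.

The adversary's utility is

$$\mathsf U_{\rm AD}(g)=\log\big(\rho+\mathsf{EL}(g)\big)+\lambda\log\mathsf{PA}(g),\qquad 0<\lambda\le1.\tag{2}$$

This is the family used in the examples of [1], with a reward $\rho$ added. For $\lambda=1$, the adversary maximizes the expected payoff $\mathbb E[\mathbf 1_{\mathcal A}(\rho+L)]$. Thus $\rho$ is the value of being paid, in units of loss.

A strategy is *rational* if its utility is at least that of $g_0$. In particular, every best response is rational. A protocol *enforces accuracy* $\varepsilon$ if, on every instance, every rational strategy satisfies

$$\mathsf{EL}(g)\le\varepsilon,\qquad \mathsf{PA}(g)\ge1-\varepsilon/\rho.$$

The second condition limits the expected reward lost through rejection to $\varepsilon$. The DC, as the leader, seeks the infimum $W^*$ of the work of such protocols. We assume throughout that

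$$4\varepsilon\le\rho\le GD,\qquad \kappa\triangleq GD/\varepsilon\ge16.\tag{3}$$

## III. Main Results

Define

$$\mathcal W(\varepsilon,\rho)=\frac{G^2D^2}{\varepsilon^2}+\frac1{\gamma\rho}\Big(GD+\frac{\Delta^2D^2}{\varepsilon\sqrt r}\Big).\tag{4}$$

**Theorem 1.** *Assume (3) and $\ln(1/\gamma)\le\sqrt\kappa$. Then $W^*\le C_\lambda\mathcal W(\varepsilon,\rho)$, where $C_\lambda$ depends only on $\lambda$. If also $N\ge\kappa^2$ or $\Delta=G$, then $W^*\gtrsim\mathcal W(\varepsilon,\rho)$.*

As in [1], we pass through a function that does not involve the utility. Let

$$c_\Pi(\alpha)=\sup\{\mathsf{EL}(g):\mathsf{PA}(g)\ge\alpha\},\qquad 0<\alpha\le1,$$

where the supremum is over instances and strategies.

**Theorem 2.** *Assume (3) and $\ln(1/\gamma)\le\sqrt\kappa$. There is a protocol $\Pi$ with $W(\Pi)\lesssim\mathcal W(\varepsilon,\rho)$, with $\mathsf{PA}(g_0)\ge1-\varepsilon/\rho$ on every instance, and with*

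$$c_\Pi(\alpha)\le\varepsilon+\rho\Big(\ln\frac1\alpha+\frac12\ln^2\frac1\alpha\Big)\quad\text{for all }\alpha\in(0,1].\tag{5}$$

Since $z+z^2/2\le e^z-1$ for $z\ge0$, inequality (5) implies

$$\alpha\,c_\Pi(\alpha)\le\varepsilon+\rho(1-\alpha)\quad\text{for all }\alpha\in(0,1].\tag{6}$$

The converse needs only this weaker property.

**Theorem 3.** *Assume (3). If a protocol satisfies (6) and has $\mathsf{PA}(g_0)\ge1-\varepsilon/\rho$ on every instance, then*

$$W(\Pi)\gtrsim\min\{N,\kappa^2\}+\frac{\Delta^2D^2}{\varepsilon^2}+\frac1\gamma\min\Big\{N,\frac{GD}\rho\Big\}+\frac{\Delta^2D^2}{\gamma\rho\,\varepsilon\sqrt r}.\tag{7}$$

*This holds even if work is measured only under the honest strategy.*

**Remark 1.** The second and fourth terms of (7) are proved with noise from stochastic rounding. The first and third hold for any fixed noise law. For the uniform noise of [1] with $r=N\ge\kappa^2$, these two terms already match (4). In that noise model, under the assumptions of Theorem 1, the optimal work therefore has order $\kappa^2+GD/(\gamma\rho)$.

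**Remark 2.** The guarantee (5) holds against every adversary, whatever its utility. Rationality is used only to conclude that the adversary chooses to be accepted.

The protocol trains first and audits afterwards. To see how the audit works, set $G=D=1$. To deter a loss $e$, it suffices to detect it with probability about $e/\rho$. Large errors in a few reports are caught at this rate by $1/(\gamma\rho)$ spot checks.

Small errors that share a direction are harder to catch, because each one looks like honest noise. If their size is $a$, an honest node can expose them with about $a/e+\Delta^2/(e^2\sqrt r)$ replies. Running this test with probability $e/\rho$ at every scale $e$ nearly gives (4). However, with $a\approx\Delta$ its first term costs $\Delta/(\gamma\rho)$ per scale, and a logarithm appears.

To remove the logarithm, the DC asks the untrusted nodes to restate smaller and smaller random subsets of the reports with higher and higher precision. The adversary must then either shrink its errors, which makes the tests cheaper, or leave them visible to spot checks.

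The audit itself does not use convexity. In the next theorem, queries may lie anywhere in $\mathbb R^N$.

**Theorem 4.** *Consider functions $f:\mathbb R^N\to\mathbb R$ with $f(0)-\inf f\le F$, together with fields $U$ such that $\|U\|\le G$ and*

$$f(x+v)-f(x)=\int_0^1\langle U(x+sv),v\rangle\,ds\quad\text{for all }x,v.$$

*Fix $\delta>0$, and let $L$ be the distance from the origin to the convex hull of $\{U(x):\|x-\hat x\|\le\delta\}$. Assume (1), $4\varepsilon\le\rho\le G$ and $\ln(1/\gamma)\le\sqrt{G/\varepsilon}$. Then some protocol satisfies (5) and $\mathsf{PA}(g_0)\ge1-\varepsilon/\rho$, with*

$$W(\Pi)\lesssim\Big(1+\frac F{\delta\varepsilon}\Big)\frac{G^2}{\varepsilon^2}+\frac1{\gamma\rho}\Big(G+\frac{\Delta^2}{\varepsilon\sqrt r}\Big).$$

The first term is the cost of the algorithm of [25] with trusted gradients.

## IV. Proof of Theorem 1

For the upper bound, apply Theorem 2 with $\rho'=\lambda^2\rho/4$ and $\varepsilon'=\lambda^2\varepsilon/20$. Put $q=\varepsilon'/\rho'=\varepsilon/(5\rho)\le1/20$. Let $g$ be rational, with $\mathsf{PA}(g)=e^{-z}$. By (5),

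$$\rho+\mathsf{EL}(g)\le\rho+\varepsilon'+\rho'(z+z^2/2)\le(\rho+\varepsilon')e^{\lambda z/2}.$$

Comparing the utility of $g$ with that of $g_0$ gives

$$(\rho+\varepsilon')e^{-\lambda z/2}\ge\rho(1-q)^\lambda.$$

Hence $\lambda z/2\le\varepsilon'/\rho+2\lambda q$, so $z\le5q=\varepsilon/\rho$. It follows that $\mathsf{PA}(g)\ge1-\varepsilon/\rho$ and $\mathsf{EL}(g)\le\varepsilon'+2\rho'z\le11\varepsilon'\le\varepsilon$.

For the lower bound, let $\Pi$ enforce accuracy $\varepsilon$. Every rational strategy, including $g_0$, has utility at most $\log(\rho+\varepsilon)$. Every other strategy has lower utility than $g_0$. Since $\lambda\le1$, all strategies satisfy $(\rho+\mathsf{EL})\mathsf{PA}\le\rho+\varepsilon$. This implies (6), so Theorem 3 applies.

If $N\ge\kappa^2$, then (7) contains every term of (4). Now let $\Delta=G$. The only term of (4) that may be missing from (7) is $GD/(\gamma\rho)$, and only when $N<GD/\rho$. In that case $r\le N<\kappa$, so the last term of (7) is at least $GD/(\gamma\rho)$. ∎

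## V. Proof of Theorem 2

### A. The Audit

A *list* $\mathcal L$ is a finite sequence of entries $(x,A,y)$. Here $x$ is a point, $y$ is a *claim* for $U(x)$, and $A$ is a linear map of operator norm at most one into a fixed Euclidean space. The *deviation* of an entry is $d=U(x)-y$. We write

$$b(\mathcal L)=\operatorname{avg}_{\mathcal L}Ad.$$

A list is *honestly generated* if its claims are successive honest replies, with each pair $(x,A)$ fixed before the corresponding reply.

**Lemma 1.** *There are absolute constants $C_1\ge1\ge c_1>0$ with the following property. Let $\varepsilon_0\le\rho_0\le G$, put $\kappa_0=G/\varepsilon_0$, and assume $\ln(1/\gamma)\le\sqrt{\kappa_0}$. Let $\mathcal L_0$ have $T=\lceil\kappa_0^2\rceil$ entries, all with $\|y\|\le2G$. Then Algorithm 1 satisfies:*

*(a) Against every strategy, its expected number of queries is at most*

$$C_1\Big[T+\frac1{\gamma\rho_0}\Big(G+\frac{\Delta^2}{\varepsilon_0\sqrt r}\Big)\Big].$$

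*(b) If $\mathcal L_0$ is honestly generated and all nodes reply honestly, it rejects with probability at most $C_1\varepsilon_0/\rho_0$.*

*(c) For every fixed $\mathcal L_0$ with $\|b(\mathcal L_0)\|\ge C_1\varepsilon_0$, and every strategy, it accepts with probability at most $\exp(-c_1\min\{u,\sqrt u\})$, where $u=\|b(\mathcal L_0)\|/\rho_0$.*

The audit works at scales $j=0,\dots,J$, where $J=\lfloor\log_{16}\kappa_0\rfloor$. Set

$$e_j=16^j\varepsilon_0,\qquad u_j=e_j/\rho_0.$$

It builds refined lists $\mathcal L_1,\dots,\mathcal L_{J_0}$. If $r\ge4\kappa_0^{3/2}$, let $J_0$ be the largest $j$ with $e_j\le\rho_0$. Otherwise let $J_0=0$. Scale $j$ uses the list $\mathcal L_{\ell(j)}$, where $\ell(j)=j$ for $j\le J_0$ and $\ell(j)=0$ for $j>J_0$. The remaining parameters are

$$a_\ell=2^{1-\ell}\Delta,\qquad w_0=9G,\qquad w_\ell=12a_\ell\quad(\ell\ge1),$$

$$k_j=\Big\lceil\frac{a_{\ell(j)}}{e_j}+\frac{8^j\Delta^2}{e_j^2\sqrt r}\Big\rceil,\qquad m_j=\Big\lceil\frac{\max\{1,\sqrt{u_j}\}}\gamma\Big\rceil.$$

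All draws below are uniform and independent. There are three subroutines.

**Check.** Given a node and an entry of $\mathcal L_\ell$, obtain two replies $Y,Y'$ at $x$. The check fails if $\langle Y-y,Y'-y\rangle>4a_\ell^2$.

**Test at scale $j$.** Given a node, draw $2k$ entries of $\mathcal L_{\ell(j)}$, where $k=k_j$. Check each of them with this node. For each, obtain one further reply $Y$ from the node and form $A(Y-y)$. Call these vectors $Z_1,\dots,Z_k,Z'_1,\dots,Z'_k$, and compute

$$Q=\frac1{k^2}\sum_{i,i'}\langle Z_i,Z'_{i'}\rangle,\qquad V=\frac1{k^2}\sum_{i,i'}\langle Z_i,Z'_{i'}\rangle^2.$$

The test fails if a check fails, if $Q>e_j^2$, or if $V>k^2e_j^4$.

**Inspection at scale $j$.** Draw a node and test it repeatedly until its passes exceed its failures by one. The node is then *cleared*, and a new draw is made. The inspection passes once $m_j$ draws have been cleared. It rejects as soon as the total number of failed tests exceeds $m_j$.

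**Algorithm 1 (Audit of $\mathcal L_0$).**

1. *Refinement.* For $\ell=1,\dots,J_0$ in order, draw $n_\ell=\lceil T/8^\ell\rceil$ entries from $\mathcal L_{\ell-1}$ with replacement. For each, ask a random node for $4^\ell$ replies at $x$, and use their average as the new claim. The new entries form $\mathcal L_\ell$. When all lists are built, reject if a claim in some $\mathcal L_\ell$ is farther than $3a_\ell$ from the claim of its parent.
2. *Spot checks.* For $\ell=0,\dots,J_0$, run $\lceil w_\ell/(\gamma\rho_0)\rceil$ checks, each with a random node and a random entry of $\mathcal L_\ell$. Reject if one fails.
3. *Inspections.* For each $j=0,\dots,J$, do the following with probability $\min\{1,u_j\}$. Compute $h_j=\operatorname{avg}_{\mathcal L_{\ell(j)}}A(y-y^0)$, where $y^0$ is the claim of the entry's ancestor in $\mathcal L_0$. Reject if $\|h_j\|>e_j$. Otherwise run the inspection at scale $j$.
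4. Accept if no step has rejected.

Call an entry of $\mathcal L_\ell$ *bad* if $\|d\|>3a_\ell$, and *good* otherwise. Let

$$b_{\rm good}(\mathcal L_\ell)=\operatorname{avg}_{\mathcal L_\ell}\big(Ad\,\mathbf 1_{\rm good}\big).$$

The next three lemmas are proved in Appendices A, B and C.

**Lemma 2.** *On $\mathcal L_0$, a check with an honest node always passes if $\|d\|\le\Delta$ and always fails if the entry is bad. On $\mathcal L_\ell$ with $1\le\ell\le J_0$, it passes if $\|d\|\le a_\ell$ and fails if the entry is bad, except with probability $4e^{-4\sqrt{\kappa_0}}<1/10$. The average of $4^\ell$ honest replies lies within $a_\ell$ of $U(x)$, except with probability $e^{-r/4}$.*

**Lemma 3.** *Fix the lists, a scale $j$ and an honest node. Put $\mathcal L=\mathcal L_{\ell(j)}$ and*

$$\bar s=\big\|\operatorname{avg}_{\mathcal L}(Ad)(Ad)^{\mathsf T}\big\|_F+\Delta^2/\sqrt r.$$

*(i) The probability that $Q$ or $V$ exceeds its threshold is at most*

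$$\pi_j\triangleq\frac{2\|b(\mathcal L)\|^2}{e_j^2}+\frac{3\bar s^2}{k_j^2e_j^4}.$$

*(ii) There is an absolute constant $K$ such that the test fails with probability at least $9/10$ whenever $\|b_{\rm good}(\mathcal L)\|\ge Ke_j$.*

**Lemma 4.** *The inspection at scale $j$ uses at most $3m_j$ tests. If every test fails with conditional probability at most $\pi$, it rejects with probability at most $3\pi$. If every test of an honest node fails with conditional probability at least $9/10$, it passes with probability at most $\exp(-8\gamma m_j/9)$.*

We also need a bound on the error caused by subsampling. Let

$$b^{(\ell)}=\operatorname{avg}_{\mathcal L_\ell}A(U(x)-y^0).$$

Given $\mathcal L_0$, this is a martingale in $\ell$ that starts at $b(\mathcal L_0)$, whatever the adversary does. Each summand has norm at most $3G$. Therefore

$$\mathbb E\|b^{(\ell)}-b(\mathcal L_0)\|^2\le\sum_{i=1}^\ell\frac{9G^2}{n_i}\le11\cdot8^\ell\varepsilon_0^2.\tag{8}$$

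### B. Proof of Lemma 1(a)

Step 1 makes $\sum_\ell n_\ell4^\ell\lesssim T$ queries. Step 2 makes $\lesssim J+1+G/(\gamma\rho_0)$ queries. A test makes $6k_j$ queries, so by Lemma 4 the expected cost of Step 3 is

$$\lesssim\frac1\gamma\sum_{j=0}^J\min\{u_j,\sqrt{u_j}\}\Big(1+\frac{8^j\Delta^2}{e_j^2\sqrt r}+\frac{a_{\ell(j)}}{e_j}\Big).$$

We bound the sum term by term. The first term contributes at most $\sum_ju_j\lesssim G/\rho_0$. The second contributes at most

$$\frac{\Delta^2}{\rho_0\varepsilon_0\sqrt r}\sum_j2^{-j}.$$

In the third term, the scales with $e_j>\rho_0$ contribute at most $\sum2\Delta/\sqrt{\rho_0e_j}\lesssim\Delta/\rho_0$. The other scales contribute $\sum a_{\ell(j)}/\rho_0$. If $r\ge4\kappa_0^{3/2}$, then $\ell(j)=j$ at these scales, and this sum is at most $4\Delta/\rho_0$. Otherwise it is at most $2\Delta(J+1)/\rho_0$, and the arithmetic–geometric mean inequality gives

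$$G+\frac{\Delta^2}{\varepsilon_0\sqrt r}\ge\frac{2\Delta\sqrt{\kappa_0}}{r^{1/4}}\gtrsim\Delta\kappa_0^{1/8}\gtrsim\Delta(J+1).$$

This proves (a).

### C. Proof of Lemma 1(b)

Consider a run that continues after any rejection, and whose inspections ignore the outcomes of checks. The actual audit accepts if no check fails and no rejection is triggered in this run. The bound in (a) still applies, so the expected number of checks is $\lesssim\kappa_0^2/\gamma$.

If $J_0=0$, no check fails. If $J_0\ge1$, Lemma 2 shows that the probability that a refined claim has $\|d\|>a_\ell$, or that a check fails, is

$$\lesssim\kappa_0^2e^{-r/4}+\kappa_0^2\gamma^{-1}e^{-4\sqrt{\kappa_0}}\lesssim1/\kappa_0\le\varepsilon_0/\rho_0.$$

Outside this event Steps 1 and 2 do not reject, because $a_{\ell-1}+a_\ell=3a_\ell$.

Now fix $j$. Write $a=a_{\ell(j)}$, and let $n\ge T/8^j$ be the size of $\mathcal L_{\ell(j)}$. The vectors $Ad$ in this list form a martingale difference sequence, with conditional covariances of operator norm at most $\Delta^2/r$. Up to sign, each $d$ is an average of $m=4^{\ell(j)}$ independent noise vectors. Hence

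$$\mathbb E\|d\|^2\le\Delta^2/m\le a^2,\qquad \mathbb E\|d\|^4\le3\Delta^4/m^2\le a^4.$$

Expanding the squared norms gives

$$\mathbb E\|b(\mathcal L_{\ell(j)})\|^2\le\frac{a^2}n,\qquad \mathbb E\big\|\operatorname{avg}(Ad)(Ad)^{\mathsf T}\big\|_F^2\le\frac{a^4}n+\frac{\Delta^4}r.$$

We have $a^2/n\le4\cdot8^j\varepsilon_0^2=4\cdot32^{-j}e_j^2$. By the definition of $k_j$,

$$\mathbb E\pi_j\lesssim\frac{a^2}{ne_j^2}+64^{-j}\lesssim32^{-j}.$$

Also $h_j=b^{(\ell(j))}-b(\mathcal L_{\ell(j)})$. Combining (8) with these second-moment bounds and with $\mathbb E\|b(\mathcal L_0)\|^2\le\varepsilon_0^2$ gives $\mathbb E\|h_j\|^2\lesssim8^j\varepsilon_0^2$. Thus $\Pr(\|h_j\|>e_j)\lesssim32^{-j}$.

By Lemmas 3(i) and 4, Step 3 rejects with probability

$$\lesssim\sum_ju_j32^{-j}\le2\varepsilon_0/\rho_0.$$

This proves (b).

### D. Proof of Lemma 1(c)

Write $b=b(\mathcal L_0)$ and $K'=\max\{4K,16\}$, and take $C_1\ge K'$. Let $j\le J$ be the largest index with $K'e_j\le\|b\|$. Since $\|b\|\le3G<48e_J$, we have

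$$K'u_j\le u\le16K'u_j.$$

Note that $j$ is determined before the audit starts.

Let $p_\ell$ be the fraction of bad entries in $\mathcal L_\ell$, and let $P=\sum_{\ell\le\ell(j)}w_\ell p_\ell$. Each spot check on $\mathcal L_\ell$ fails with conditional probability at least $0.9\gamma p_\ell$. Hence, given the lists,

$$\Pr(\text{Step 2 passes})\le\exp(-0.9P/\rho_0).\tag{9}$$

If $\|b_{\rm good}(\mathcal L_{\ell(j)})\|\ge Ke_j$, Lemmas 3(ii) and 4 show that an inspection at scale $j$ passes with probability at most $\exp(-\frac89\max\{1,\sqrt{u_j}\})$. Scale $j$ is activated with probability $\min\{1,u_j\}$, so in this situation

$$\Pr(\text{Step 3 passes})\le\begin{cases}1-u_j/2,&u_j\le1,\\ \exp(-\frac89\sqrt{u_j}),&u_j>1.\end{cases}\tag{10}$$

**Case 1: $\ell(j)=0$.** Here $\|b-b_{\rm good}(\mathcal L_0)\|\le3Gp_0\le P$. If $P\ge\|b\|/2$, use (9). Otherwise $\|b_{\rm good}(\mathcal L_0)\|\ge Ke_j$, and we use (10). Either bound gives (c).

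**Case 2: $\ell(j)=j\ge1$.** Here $u_j\le1$. It suffices to show that the audit rejects with probability at least $u_j/5$.

Let $p_{\ell,j}$ be the fraction of entries of $\mathcal L_j$ whose ancestor in $\mathcal L_\ell$ is bad, and put $X=\sum_{\ell\le j}w_\ell p_{\ell,j}$. Suppose that Step 1 does not reject. Take a bad entry of $\mathcal L_j$, and let $\ell$ be the first level at which its ancestor is bad. If $\ell=0$, its deviation has norm at most $3G+\sum_{i\ge1}3a_i\le w_0$. If $\ell\ge1$, the norm is at most $3a_{\ell-1}+\sum_{i\ge\ell}3a_i=w_\ell$. Therefore

$$\|b(\mathcal L_j)-b_{\rm good}(\mathcal L_j)\|\le X.\tag{11}$$

Next we compare $X$ with $P$. Let $I_\ell$ be the indicator of $\sum_{i\le\ell}w_ip_i\le\|b\|/40$. Both $I_\ell$ and $p_\ell$ are determined once $\mathcal L_\ell$ is complete. Given the history up to that moment, $p_{\ell,j}$ has mean $p_\ell$. Thus

$$\mathbb E\sum_{\ell\le j}I_\ell w_\ell p_{\ell,j}=\mathbb E\sum_{\ell\le j}I_\ell w_\ell p_\ell\le\|b\|/40.$$

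When $P\le\|b\|/40$, all the indicators equal one. Markov's inequality gives

$$\Pr\big(P\le\|b\|/40\ \text{ and }\ X>\|b\|/4\big)\le1/10.$$

Moreover, (8) gives $\mathbb E\|b^{(j)}-b\|^2\le e_j^2$, so

$$\Pr\big(\|b^{(j)}-b\|>\|b\|/4\big)\le1/16.$$

With probability at least $4/5$, neither of these two events occurs. Condition on such lists, and suppose that Step 1 has not rejected. There are three possibilities.

- If $P>\|b\|/40$, then by (9) Step 2 rejects with probability at least $1-e^{-0.36u_j}\ge u_j/4$.
- If $\|h_j\|>e_j$, then Step 3 rejects with probability at least $u_j$.
- Otherwise $X\le\|b\|/4$ and $\|b(\mathcal L_j)\|=\|b^{(j)}-h_j\|\ge\|b\|/2$. By (11), $\|b_{\rm good}(\mathcal L_j)\|\ge\|b\|/4\ge Ke_j$. By (10), Step 3 rejects with probability at least $u_j/2$.

The overall rejection probability is at least $u_j/5$. This completes the proof of Lemma 1. ∎

### E. The Training Protocol

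Set

$$\rho_0=\frac{c_1^2\rho}{4D},\qquad \varepsilon_0=\frac{c_1^2\varepsilon}{16C_1D},\qquad T=\lceil G^2/\varepsilon_0^2\rceil.\tag{12}$$

These values satisfy the hypotheses of Lemma 1.

**Algorithm 2 (Training).**

1. Start at $x_1=0$. For $t=1,\dots,T$, query a random node at $x_t$ and call the reply $y_t$. Reject if $\|y_t\|>2G$. Otherwise let $x_{t+1}$ be the projection of $x_t-\frac D{2G\sqrt T}y_t$ onto $\mathcal B_N(D)$.
2. Audit the list $\mathcal L_0=(x_t,A_t,y_t)_{t\le T}$, where $A_tv=\frac1{\sqrt2}\big(v,\langle v,x_t\rangle/D\big)\in\mathbb R^{N+1}$.
3. If the audit accepts, output $\hat x=\frac1T\sum_tx_t$.

Honest replies have norm at most $2G$. The claims about the work and about $\mathsf{PA}(g_0)$ therefore follow from Lemma 1(a) and (b).

It remains to prove (5). Let $x^*$ minimize $f$. Telescoping $\|x_t-x^*\|^2$ gives the usual regret bound, valid for arbitrary replies of norm at most $2G$:

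$$\sum_t\langle y_t,x_t-x^*\rangle\le2GD\sqrt T.\tag{13}$$

For every $d$, we have $\langle d,x_t-x^*\rangle=\sqrt2\,\langle A_td,(-x^*,D)\rangle$. By convexity,

$$L\le\frac1T\sum_t\langle U(x_t),x_t-x^*\rangle\le2D\varepsilon_0+2D\|b(\mathcal L_0)\|.$$

Put $v=(L-\varepsilon)_+/\rho$, and define $\psi\ge0$ by $v=\psi+\psi^2/2$. Then $\psi\le\min\{v,\sqrt{2v}\}$. If $L>\varepsilon$, the last display and (12) give

$$\|b(\mathcal L_0)\|\ge C_1\varepsilon_0,\qquad \|b(\mathcal L_0)\|/\rho_0\ge2v/c_1^2.$$

By Lemma 1(c),

$$\Pr(\mathcal A\mid\text{the training phase})\le e^{-\psi}.\tag{14}$$

This also holds when $L\le\varepsilon$, because then $\psi=0$. Hence $\mathbb E[e^\psi\mid\mathcal A]\le1/\mathsf{PA}$. The function $z\mapsto\ln z+\frac12\ln^2z$ is increasing and concave on $[1,\infty)$. Jensen's inequality therefore gives

$$\mathbb E[v\mid\mathcal A]\le\ln\frac1{\mathsf{PA}}+\frac12\ln^2\frac1{\mathsf{PA}}.$$

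Since $L\le\varepsilon+\rho v$, this proves (5). ∎

## VI. Proof of Theorem 3

Let $W$ be the supremum over instances of the expected number of queries under $g_0$. We may assume that it is finite. By (6), every instance and strategy satisfy

$$\mathbb E[\mathbf 1_{\mathcal A}(\rho+L)]\le\rho+\varepsilon.\tag{15}$$

For the honest strategy, the hypotheses also give

$$\Pr(\mathcal A)\ge3/4,\qquad \mathbb E[\mathbf 1_{\mathcal A}L]\le2\varepsilon.\tag{16}$$

These inequalities remain true when the instance is chosen at random.

In Sections VI-A and VI-B, the adversary replies as honest nodes would on a fixed reference instance. An all-honest run on that instance is independent of $\mathcal H$. It therefore sends at most $\gamma W$ queries to $\mathcal H$ in expectation.

### A. Hiding a Missing Linear Piece

Let $n=\min\{N,\lfloor\kappa/16\rfloor\}$ and $e=GD/n\ge16\varepsilon$. Choose unit vectors $v_0,\dots,v_n$ with sum zero and pairwise inner products $-1/n$. The reference objective and its alternatives are

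$$f(x)=G\max_i\langle v_i,x\rangle\ge0,\qquad f_j(x)=G\max_{i\ne j}\langle v_i,x\rangle.$$

For each objective, $U(x)=Gv_i$ for the smallest maximizing index $i$. All instances use the same fixed noise law.

Let *cell $j$* be the set of points at which the reference instance selects index $j$. Outside cell $j$, the objectives $f$ and $f_j$ have the same value and the same $U$. Since $f_j(Dv_j)=-e$, every output outside cell $j$ has loss at least $e$ for $f_j$.

Choose $j$ uniformly, let the true objective be $f_j$, and let the adversary imitate $f$. Couple this run with the all-honest run on $f$. The two agree unless an honest node is queried in cell $j$, which has probability at most $\pi=\gamma W/(n+1)$. The reference output lies in cell $j$ with probability at most $1/2$. Thus (15) gives

$$\rho+\varepsilon\ge\rho(1-\varepsilon/\rho-\pi)+e(1/4-\pi).$$

It follows that $(\rho+e)\pi\ge e/4-2\varepsilon\ge e/8$. Using (3), we obtain

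$$\gamma W\ge\frac{GD}{8(\rho+e)}\ge\frac1{16}\min\Big\{n,\frac{GD}\rho\Big\}\gtrsim\min\Big\{N,\frac{GD}\rho\Big\}.\tag{17}$$

This is the third term of (7). In particular, $\gamma W\gtrsim1$.

### B. Hiding a Small Slope

Put $\theta=16\varepsilon/(\Delta D)$. If $\theta>1/2$, the second and fourth terms of (7) are $\lesssim1/\gamma$, and (17) suffices. Assume $\theta\le1/2$, and put $\beta=\operatorname{artanh}\theta\le2\theta$.

For a uniformly random $\sigma\in\{-1,1\}^r$, let

$$f_\sigma(x)=\frac{\theta\Delta}{2\sqrt r}\sum_{i=1}^r\sigma_ix_i.$$

An honest reply is $\frac\Delta{2\sqrt r}B$, padded with zeros, where the coordinates $B_i\in\{-1,1\}$ are independent with means $\theta\sigma_i$. Hoeffding's lemma shows that (1) holds. In the reference instance, $f=0$ and the signs are fair.

Let $S$ be the sum of the sign vectors in all replies that were generated according to $f_\sigma$. Given $\mathcal H$ and the transcript, $\sigma_i$ has mean $\tanh(\beta S_i)$. Since $\min f_\sigma=-8\varepsilon$,

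$$\mathbb E[L\mid\mathcal H,\text{transcript}]\ge8\varepsilon\Big(1-\frac{\|\tanh(\beta S)\|}{\sqrt r}\Big)\ge0,\tag{18}$$

where $\tanh$ acts coordinatewise.

The fourth term of (7) has order $\varepsilon/(\gamma\rho\beta^2\sqrt r)$. By (17), we may assume $\beta^2\sqrt r\le1$. Put

$$k=\Big\lceil\frac1{\beta^2\sqrt r}\Big\rceil\le\frac2{\beta^2\sqrt r},\qquad z=\beta^2\sqrt r\,\gamma W.$$

We must show that $z\gtrsim\varepsilon/\rho$.

Let the adversary send fair signs. Write $\mathbb E_0$ for expectation in the reference run. Let $\tau$ be the number of replies from $\mathcal H$, and let $S_t$ be the sum of the first $t$ of their sign vectors. On completed runs, the law of $\mathcal H$ and the transcript under the attack has density

$$\Lambda=(\cosh\beta)^{-r\tau}\prod_{i=1}^r\cosh(\beta S_{\tau,i})$$

with respect to the reference law. Put $\tau'=\min\{\tau,k\}$. Then $\mathbb E_0\tau'\le\gamma W$ and $\Pr_0(\tau>k)\le z$. The inequalities $y^2/2-y^4/12\le\ln\cosh y\le y^2/2$ show that, when $\tau\le k$,

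$$(1-\Lambda)_+\le\frac{\beta^2}2\big|\|S_{\tau'}\|^2-r\tau'\big|+\frac{\beta^4}{12}\sum_iS_{\tau',i}^4.\tag{19}$$

Because the protocol may stop adaptively, we need bounds that are linear in $\mathbb E_0\tau'$. Use the filtration whose $t$-th member contains $\mathcal H$ and everything preceding the $(t+1)$-st reply from $\mathcal H$. Then $\tau'$ is a bounded stopping time, and $R_t=\|S_t\|^2-rt$ is a martingale. Its predictable quadratic variation at time $\tau'$ is

$$\Gamma=4\sum_{t<\tau'}\|S_t\|^2.$$

We apply Lenglart's argument [26]. Stopping just before the predictable variation exceeds $y^2$ gives

$$\Pr\nolimits_0(|R_{\tau'}|>y)\le\Pr\nolimits_0(\Gamma>y^2)+y^{-2}\,\mathbb E_0\min\{\Gamma,y^2\}.$$

Integrating over $y>0$ yields $\mathbb E_0|R_{\tau'}|\le3\mathbb E_0\sqrt\Gamma$. By the Cauchy–Schwarz and Doob inequalities,

$$\mathbb E_0|R_{\tau'}|\le6\Big(\mathbb E_0\tau'\cdot\mathbb E_0\max_{t\le\tau'}\|S_t\|^2\Big)^{1/2}\le12\sqrt r\,\mathbb E_0\tau'.$$

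For the last term of (19), the bound $\mathbb E_0S_{\min\{t,\tau'\},i}^2\le\mathbb E_0\tau'$ gives

$$\mathbb E_0S_{\tau',i}^4=\mathbb E_0\sum_{t<\tau'}(6S_{t,i}^2+1)\le7k\,\mathbb E_0\tau'.$$

The right side of (19) therefore has expectation at most $8z$. Hence the variable

$$\omega=\min\{\Lambda,1\}\,\mathbf 1_{\mathcal A}\,\mathbf 1_{\{\tau\le k\}}\in[0,1]$$

satisfies $\mathbb E_0\omega\ge1-\varepsilon/\rho-9z$. We also have

$$\mathbb E_0\|\tanh(\beta S_{\tau'})\|/\sqrt r\le\beta\sqrt{\gamma W}\le\sqrt z.$$

Apply (15) to the attack, use (18), and change measure. This gives

$$\rho+\varepsilon\ge(\rho+8\varepsilon)\,\mathbb E_0\omega-8\varepsilon\sqrt z\ge\rho+5\varepsilon-27\rho z-8\varepsilon\sqrt z,$$

where the last step uses $\rho\ge4\varepsilon$. Either $\sqrt z\ge1/4$ or $z\ge2\varepsilon/(27\rho)$. In both cases $z\ge\varepsilon/(16\rho)$, which proves the fourth term.

### C. The Cost in an Honest Network

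The first two terms follow by standard arguments [22]–[24]. We include them because our protocols may reject and may stop at random times.

For the second term, use the random objective $f_\sigma$ of Section VI-B with the honest strategy. The posterior mean $\mu$ of each $\sigma_i$ is a martingale that starts at zero. A reply changes it with conditional variance

$$\frac{\theta^2(1-\mu^2)^2}{1-\theta^2\mu^2}\le\theta^2.$$

Its final second moment is therefore at most $\theta^2W$. By (16) and (18), $2\varepsilon\ge8\varepsilon(3/4-\theta\sqrt W)$. Hence $W\ge1/(4\theta^2)$.

For the first term, (17) lets us assume $N\ge4$. Put $n=\min\{N,\lfloor\kappa^2/64\rfloor\}\ge4$. For a uniformly random $\sigma\in\{-1,1\}^n$ and any fixed noise law, let

$$f(x)=G\max_{i\le n}\sigma_ix_i,\qquad \min f=-GD/\sqrt n\le-8\varepsilon.$$

To define $U(x)$, scan the first $n$ coordinates in order of decreasing $|x_i|$, breaking ties by index. Stop at the first $i$ with $\sigma_ix_i\ge0$, or at the last coordinate if there is none. This index is a maximizer, and we let $U(x)$ be the gradient of its linear piece.

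Reveal all scanned signs to the DC. Each newly revealed sign ends the scan with probability at least $1/2$. The expected total number of revealed signs is thus at most $2W$.

Suppose that $W<n/16$. With probability at least $3/4$, at least $n/2\ge2$ signs remain hidden. They are uniform, so with conditional probability at least $3/4$ one of them has $\sigma_i\hat x_i\ge0$. Then $L\ge8\varepsilon$. (Take $\hat x=0$ on rejection.) It follows that

$$\mathbb E[\mathbf 1_{\mathcal A}L]\ge(9/16-1/4)\,8\varepsilon>2\varepsilon,$$

contradicting (16). This proves the first term and completes the proof. ∎

## VII. Proof of Theorem 4

Use (12) with $D=1$. Following [25], start at $x=0$ and run $E=\max\{1,\lceil F/(\delta\varepsilon_0)\rceil\}$ epochs of $T$ steps. At step $t$ of an epoch, the DC holds a displacement $v_t\in\mathcal B_N(\delta/T)$, with $v_1=0$. It queries a random node at $x+s_tv_t$, where $s_t$ is uniform on $[0,1]$. It rejects if the reply $y_t$ has norm above $2G$. Otherwise it moves to $x+v_t$, and obtains $v_{t+1}$ by the projected update of Algorithm 2 with radius $\delta/T$.

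Let $\bar y$ be the average reply in an epoch. The regret bound (13) holds for every comparator in the ball. Choosing the comparator of length $\delta/T$ opposite to $\bar y$ gives

$$\sum_t\langle y_t,v_t\rangle\le2G\delta/\sqrt T-\delta\|\bar y\|.$$

Under $g_0$, the expectation of $\langle y_t,v_t\rangle$ equals the expected change of $f$ in that step. The total change is at least $-F$. Hence a uniformly chosen epoch satisfies

$$\mathbb E\|\bar y\|\le2G/\sqrt T+F/(E\delta)\le3\varepsilon_0.$$

After training, the DC chooses an epoch uniformly and rejects with probability $1-e^{-\|\bar y\|/\rho_0}$. Otherwise it audits that epoch's list, with every $A$ equal to the identity. Its output is the starting point of the epoch. Under $g_0$, it rejects with probability at most $(3+C_1)\varepsilon_0/\rho_0\le\varepsilon/\rho$. The work bound follows from Lemma 1(a).

Every query point of the epoch is within $\delta$ of the output, so $L\le\|\bar y\|+\|b(\mathcal L_0)\|$. If $L>\varepsilon$, one of these two terms is at least $L/2\ge C_1\varepsilon_0$. Given the training phase and the chosen epoch, the acceptance probability is then at most $\exp(-c_1\min\{u,\sqrt u\})$ with $u=L/(2\rho_0)$. This implies (14), and (5) follows as before. ∎

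## VIII. Illustrative Examples

Let $G=\Delta=D=1$, and fix $\lambda$. An honest network needs order $\varepsilon^{-2}$ evaluations. Under the assumptions of Theorem 1, the adversary multiplies this cost by

$$\varepsilon^2W^*\asymp1+\frac{\varepsilon^2+\varepsilon/\sqrt r}{\gamma\rho},\tag{20}$$

with constants that depend on $\lambda$.

**Example 1 (A threshold at every step).** Take two nodes and $f(x)=\langle v,x\rangle$ with $\|v\|=1/4$. Let the adversary always report $-3v$. Its report is within distance $2$ of every honest report, so it passes even the strictest rule considered in [1]. The average of the two reports has mean $-v$. Projected gradient descent on these averages therefore approaches the maximizer of $f$, although every step is accepted. By (5), an adversary that is always accepted by Algorithm 2 causes expected loss at most $\varepsilon$.

**Example 2 (Scalars and vectors).** Let $\rho=4\varepsilon$, so that the reward is comparable to the permitted loss. For $N=r=1$, the factor (20) has order $1/\gamma$. The adversarial nodes then contribute nothing to the order of the work: the honest nodes must receive as many queries as they would need on their own. For $r=N$, the factor has order

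$$1+\frac{\varepsilon+N^{-1/2}}\gamma.$$

It stays bounded for honest fractions as small as $\max\{\varepsilon,N^{-1/2}\}$. At this reward, the saving comes entirely from the results being vectors.

**Example 3 (One honest node).** Let $\gamma=1/M$ and $r=N\ge\varepsilon^{-2}$. Then $W^*\asymp\varepsilon^{-2}+M/\rho$. With a reward of constant size, the additional term is a constant number of evaluations per node, however long training lasts. As $\varepsilon\to0$, one honest node among $\varepsilon^{-2}$ nodes is enough to keep the total work within a constant factor of the all-honest cost.

## IX. Conclusion and Future Works

We characterized the work of convex training against a rational adversary that controls most nodes and plans across the entire run. The characterization holds up to constant factors under the conditions of Theorem 1. It has three parts: the cost of honest training, a cost for finding gross errors, and a cost for finding small coordinated errors. The last two are inversely proportional to the product of the honest fraction and the reward. The last one also falls with the square root of the noise dimension.

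Three directions remain open.

1. **Latency.** We count expected total work. A rarely activated inspection can be long, and we do not determine the best trade-off between work and the number of rounds.
2. **Biased honest noise.** Our honest errors are fresh and have mean zero. Systematic rounding errors fall outside this model.
3. **Saboteurs.** A node that does not value the reward can force rejection. Tolerating a few such nodes alongside a rational majority requires a different acceptance rule.

## Appendix A: Proof of Lemma 2

The statistic of a check equals

$$\|d\|^2+\langle d,\nu+\nu'\rangle+\langle\nu,\nu'\rangle.$$

At level $0$, the threshold is $16\Delta^2$. If $\|d\|\le\Delta$, the statistic is at most $4\Delta^2$. If $\|d\|>6\Delta$, it exceeds $23\Delta^2$.

Let $1\le\ell\le J_0$ and $a=a_\ell$. By (1), the inequalities $|\langle d,\nu+\nu'\rangle|\le a\|d\|$ and $|\langle\nu,\nu'\rangle|\le a^2$ both hold, except with probability at most

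$$2e^{-ra^2/(4\Delta^2)}+2e^{-ra^4/(2\Delta^4)}\le4e^{-r/16^\ell}\le4e^{-4\sqrt{\kappa_0}}.$$

The last step uses $16^\ell\le\kappa_0$ and $r\ge4\kappa_0^{3/2}$. When both inequalities hold, the statistic is at most $3a^2$ if $\|d\|\le a$, and exceeds $5a^2$ if $\|d\|>3a$.

For the final claim, put $m=4^\ell$ and $S_t=\nu_1+\dots+\nu_t$. Then

$$\|S_t\|^2\le t\Delta^2+2\sum_{i\le t}\langle S_{i-1},\nu_i\rangle.$$

Stop at the first $t\le m$ with $\|S_t\|^2>4m\Delta^2$. Up to that time, each summand is conditionally sub-Gaussian with variance proxy $4m\Delta^4/r$. If the stop occurs, the stopped sum exceeds $3m\Delta^2/2$. The Chernoff bound limits the probability of this event to $e^{-9r/32}\le e^{-r/4}$. Otherwise $\|S_m\|/m\le2\Delta/\sqrt m=a_\ell$. ∎

## Appendix B: Proof of Lemma 3

Write $k=k_j$, $e=e_j$ and $a=a_{\ell(j)}$. Let $\bar\zeta$ and $\bar\zeta'$ be independent averages of $k$ independent copies of a random vector $\zeta$, with mean $\mu$ and covariance $\Sigma$. Then $\langle\bar\zeta,\bar\zeta'\rangle$ has mean $\|\mu\|^2$ and variance

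$$\frac2k\mu^{\mathsf T}\Sigma\mu+\frac{\|\Sigma\|_F^2}{k^2}\le\frac2k\mathbb E\langle\zeta,\mu\rangle^2+\frac1{k^2}\mathbb E\langle\zeta,\zeta'\rangle^2,$$

where $\zeta'$ is an independent copy of $\zeta$.

Now let $Z$ have mean $\mu$, and put $S=\mathbb EZZ^{\mathsf T}$ and $s=\|S\|_F$. Applying the formula to $Z$, and then to $ZZ^{\mathsf T}$, gives

$$\mathbb EQ=\|\mu\|^2,\qquad \operatorname{Var}Q\le\frac{2s\|\mu\|^2}k+\frac{s^2}{k^2},\tag{21}$$

$$\mathbb EV=s^2,\qquad \operatorname{Var}V\le\frac2k\mathbb E(Z^{\mathsf T}SZ)^2+\frac1{k^2}\mathbb E\langle Z,Z'\rangle^4.\tag{22}$$

**Part (i).** Here $\mu=b(\mathcal L)$ and $s\le\bar s$. By (21), $\mathbb EQ^2\le2\|\mu\|^4+2s^2/k^2$. Since $\min\{1,2t^2\}\le2t$ for $t\ge0$, Markov's inequality gives

$$\Pr(Q>e^2)\le\frac{2\|\mu\|^2}{e^2}+\frac{2s^2}{k^2e^4},\qquad \Pr(V>k^2e^4)\le\frac{s^2}{k^2e^4}.$$

Adding these bounds proves (i).

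**Part (ii).** If a bad entry is drawn, its check fails with probability at least $9/10$, by Lemma 2. It remains to treat the case in which all drawn entries are good. Conditionally on this event, they are independent and uniform among the good entries. Thus (21) and (22) apply, with $\|\mu\|\ge\|b_{\rm good}(\mathcal L)\|\ge Ke$.

Write $Z=z+\xi$, where $z=Ad$ and $\xi=A\nu$. Then $\|z\|\le3a$, $\|Z\|\le7\Delta$ and $\mathbb Ezz^{\mathsf T}\preceq S$. Consequently,

$$\mathbb E(z^{\mathsf T}Sz)^2\le9a^2s^3,\qquad \mathbb E\langle z,z'\rangle^4\le81a^4s^2.$$

By (1), $\mathbb E\langle\xi,v\rangle^4\lesssim\Delta^4\|v\|^4/r^2$ for every fixed $v$. Diagonalize $S$, and use Minkowski's inequality with $\operatorname{tr}S\le49\Delta^2$. This gives $\mathbb E(\xi^{\mathsf T}S\xi)^2\lesssim\Delta^8/r^2$. By independence, the fourth moments of $\langle z,\xi'\rangle$ and $\langle\xi,Z'\rangle$ are also $\lesssim\Delta^8/r^2$.

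We insert these bounds into (22), using

$$Z^{\mathsf T}SZ\le2z^{\mathsf T}Sz+2\xi^{\mathsf T}S\xi,\qquad \langle Z,Z'\rangle=\langle z,z'\rangle+\langle z,\xi'\rangle+\langle\xi,Z'\rangle.$$

Put $t=ke^2$. The definition of $k$ ensures $a^2/k\le t$ and $\Delta^2/\sqrt r\le t$. Therefore

$$\operatorname{Var}V\lesssim ts^3+t^2s^2+t^4.$$

By Chebyshev's inequality, there is an absolute constant $K_1$ such that $s\ge K_1t$ implies $\Pr(V>t^2)\ge9/10$. If instead $s<K_1t$, then (21) gives

$$\operatorname{Var}Q\le2K_1e^2\|\mu\|^2+K_1^2e^4.$$

For a sufficiently large absolute constant $K$, Chebyshev's inequality yields $\Pr(Q>e^2)\ge9/10$. ∎

## Appendix C: Proof of Lemma 4

Write $m=m_j$. While the inspection continues, there are at most $m$ failures, and the passes exceed the failures by at most $m-1$. So at most $3m-1$ tests precede the last one.

If each test fails with conditional probability at most $\pi$, the expected number of failures is at most $3m\pi$. Rejection requires more than $m$ failures, so its probability is at most $3\pi$.

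Finally, suppose that every test of an honest node passes with conditional probability at most $1/10$. For a draw of such a node, $9^{\text{passes}-\text{failures}}$ is a nonnegative supermartingale that starts at one. The draw is therefore cleared with probability at most $1/9$. Each draw is honest with conditional probability at least $\gamma$. All $m$ draws are thus cleared with probability at most $(1-8\gamma/9)^m\le e^{-8\gamma m/9}$. ∎
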